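# The Gaps in Satisficing Bandits When the Noise Level Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

In a satisficing bandit, the learner pays only for playing arms whose mean is below a known threshold. Rouyer, Ortner and Auer (2026) showed that the regret can depend logarithmically on the excess gap $\Delta_*$ between the best mean and the threshold. Their algorithm knows the noise level $\sigma$. We prove that a polynomial price is unavoidable without this knowledge, and we determine its exponents. Let $\Delta_i$ and $\widetilde\Delta_i$ be the distances from an insufficient arm $i$ to the best mean and to the threshold. On realizable problems we consider the budgets
$$F_i=(1+\sigma/\Delta_i)^r\,(\Delta_i/\widetilde\Delta_i)^\alpha\,(\Delta_i/\Delta_*)^\beta,\qquad \beta>0 .$$
For a fixed number $K\ge2$ of arms and bounded noise of unknown level, satisficing regret $O(\sum_i\widetilde\Delta_iF_i)$ is attainable if and only if $r\ge2$, $\alpha\ge1$ and $\alpha+r\beta\ge2$. If every insufficient arm must separately be played $O(F_i)$ times in expectation, the last condition becomes
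$$\alpha(1+\beta+\dots+\beta^{K-2})+r\beta^{K-1}\ge2 .$$
For sub-Gaussian noise the same characterizations hold, with every inequality except $r\ge2$ made strict.

## 1. Introduction

A learner who only needs to reach a threshold $S$ can stop exploring, so its regret can be independent of the horizon. The size of this regret depends on how each suboptimality gap splits as $\Delta_i=\Delta_*+\widetilde\Delta_i$. Earlier guarantees grew polynomially when one of the two parts became small. Rouyer et al. (2026) removed this weakness. For 1-sub-Gaussian rewards and small $\Delta_*$, their algorithm `uncertain-UCB` plays an insufficient arm
$$O\big(1+\Delta_i^{-2}\ln(K/\Delta_*)\big)\tag{1}$$
times in expectation. They also showed that a logarithm of either $1/\Delta_*$ or $1/\widetilde\Delta_i$ must appear in the regret.

Their method tests whether the current arm is clearly above the threshold, and the test uses the sub-Gaussian constant. It is natural to ask for the same guarantee in terms of the true noise level, without supplying that level to the learner. One might even hope that this is cheap, since a known threshold already removes the dependence on the horizon.

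We show that it is not cheap, and we identify which polynomial guarantees remain possible. All results concern realizable problems. Our contributions are the following.

- An algorithm with regret $O(\ln(1/\Delta_*))$ at one noise level has regret almost $1/\widetilde\Delta$ at another fixed noise level (Theorem 3.2). Allowing the constant in (1) to depend arbitrarily on the noise therefore does not help.

- We characterize the attainable exponents $(r,\alpha,\beta)$ with $\beta>0$ (Theorem 2.2). For example, with bounded noise each of the regret bounds
$$O\Big(\sum_i\frac{(\sigma+\Delta_i)^2}{\Delta_i}\Big(\frac{\Delta_i}{\Delta_*}\Big)^{1/2}\Big),\qquad O\Big(\sum_i\frac{(\sigma+\Delta_i)^2}{\Delta_i}\Big(\frac{\Delta_i}{\min\{\Delta_*,\widetilde\Delta_i\}}\Big)^{1/3}\Big)\tag{2}$$
is attainable, where the sums run over insufficient arms. Neither $1/2$ nor $1/3$ can be lowered.

- For bounds that hold arm by arm, as (1) does, the exponents depend on the number of arms. Take bounded noise, $\alpha=1$ and $\beta=1/4$. The smallest possible noise exponent $r$ is then $4,12,44,\dots$ for $K=2,3,4,\dots$, whereas $r=4$ always suffices for the total regret. An arm-by-arm bound with $\alpha<2$ that is polylogarithmic in $\Delta_i/\Delta_*$ requires a tower of $K-1$ exponentials in the noise (Corollary 3.5).

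- We attain the matching upper bounds with a deterministic, scale-free algorithm (Theorems 4.1 and 4.2).

### 1.1. Related Literature

Bubeck et al. (2013) and Garivier et al. (2019) studied bounded regret when the best mean is known. For a general threshold, the bound of Hüyük & Tekin (2021) is polynomial in $1/\widetilde\Delta_i$, that of Feng et al. (2025) is polynomial in $1/\Delta_*$, and that of Michel et al. (2023) is polynomial in both. Rouyer et al. (2026) is the closest work. From their lower bound we take the idea of moving a nearly borderline arm across the threshold. Our algorithm builds on the cumulative deficit, which is the statistic behind the risk-sensitive satisficing rule of Tamatsukuri & Takahashi (2019).

The cost of an unknown scale has been studied for standard regret. Logarithmic regret is then impossible (Ashutosh et al., 2021; Hadiji & Stoltz, 2023). Hadiji & Stoltz also show that the product of the distribution-free and distribution-dependent rates is at least of order $T$. We use their device of hiding a good arm behind a rare large reward. Their trade-off concerns the horizon, and its exponents are the same for every $K$. Ours concerns the gaps in horizon-independent bounds, and the dependence on $K$ comes from applying the device at $K-1$ nested scales.

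Theorem 3.2 is similar in spirit to the fragility results of Fan & Glynn (2024). Further work on standard regret with unknown scale or moments includes Lattimore (2017), Genalti & Metelli (2026) and Gupta et al. (2026). We know of no earlier result on the price of an unknown noise level for satisficing regret.

## 2. Problem Setting and Notation

There are $K\ge2$ arms with means $\mu_i$. Subtracting the threshold from all rewards, we assume $S=0$. We fix a best arm, denoted $*$, and consider realizable problems, meaning $\Delta_*=\mu_*>0$. An arm is *insufficient* if $\widetilde\Delta_i=-\mu_i>0$, and then $\Delta_i=\Delta_*+\widetilde\Delta_i$. With $n_i(T)$ the number of plays of arm $i$ in $T$ rounds, the satisficing pseudo-regret is
$$\mathcal R_T^S=\sum_{i:\widetilde\Delta_i>0}\widetilde\Delta_i\,\mathbb E[n_i(T)].$$
Each arm has its own i.i.d. reward sequence, independent of the other sequences and of the learner's random seed. Its $n$-th play reveals the $n$-th entry.

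A problem has *noise level at most* $\sigma>0$ if the reward $X$ of every arm $i$ satisfies

- $|X-\mu_i|\le\sigma$ almost surely, in the **bounded model**;
- $\mathbb E e^{\theta(X-\mu_i)}\le e^{\theta^2\sigma^2/2}$ for all $\theta$, in the **sub-Gaussian model**.

The first condition implies the second. The learner is not told $\sigma$. For $r,\alpha\ge0$ and $\beta>0$, let
$$F_i=\Big(1+\frac{\sigma}{\Delta_i}\Big)^r\Big(\frac{\Delta_i}{\widetilde\Delta_i}\Big)^\alpha\Big(\frac{\Delta_i}{\Delta_*}\Big)^\beta .$$

**Definition 2.1.** Fix $K$ and a model. The triple $(r,\alpha,\beta)$ is *attainable in regret* if there are an algorithm and a constant $C$ such that
$$\mathcal R_T^S\le C\sum_{i:\widetilde\Delta_i>0}\widetilde\Delta_iF_i$$
for all $T$, all $\sigma$, and all realizable problems with noise level at most $\sigma$. It is *attainable arm by arm* if, with the same quantifiers, $\mathbb E[n_i(T)]\le CF_i$ for every insufficient arm.

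The second property implies the first, and both are preserved when an exponent increases. For comparison, suppose that $\sigma$ is known and $\Delta_*\le\sigma$. Then (1), after rescaling, gives an arm-by-arm bound with $\alpha=0$, any $r>2$ and any $\beta>0$.

**Theorem 2.2.** *Let $K\ge2$ and $\beta>0$, and put $Q_K=r\beta^{K-1}+\alpha\sum_{l=0}^{K-2}\beta^l$. The attainable triples are exactly the following.*

| | Bounded model | Sub-Gaussian model |
|---|---|---|
| In regret | $r\ge2,\ \alpha\ge1,\ \alpha+r\beta\ge2$ | $r\ge2,\ \alpha>1,\ \alpha+r\beta>2$ |
| Arm by arm | $r\ge2,\ \alpha\ge1,\ Q_K\ge2$ | $r\ge2,\ \alpha>1,\ Q_K>2$ |

Summing a geometric series gives
$$Q_K-2=\beta^{K-1}\Big(r-2-(2-\alpha-2\beta)\sum_{l=1}^{K-1}\beta^{-l}\Big).\tag{3}$$
For $r=2$ the two rows of the table therefore coincide. Below the line $\alpha+2\beta=2$, an arm-by-arm bound needs a noise exponent that grows exponentially with $K$.

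## 3. Lower Bounds

The results of this section allow randomized algorithms that know $T$. We number the arms $0,\dots,K-1$ and use two families of distributions.

- The *coin* $\mathsf C(\varepsilon)$ takes the values $\pm1$ and has mean $\varepsilon$. Its noise level is at most 2.
- The *spike* $\mathsf J(b,t)$, for an integer $t\ge1$, is the law of $-b+4tb\cdot\mathrm{Ber}(1/(2t))$. It has mean $b$, but its first $t$ samples all equal $-b$ with probability at least $1/2$.

In the bounded model the spike has noise level at most $\phi(t)|b|$, where $\phi(t)=4t$. For the sub-Gaussian model we use the inequality of Kearns & Saul (1998); see Berend & Kontorovich (2013) for a proof. It states that $\mathrm{Ber}(\varepsilon)$ has sub-Gaussian level at most $v(\varepsilon)$, where
$$v(\varepsilon)^2=\frac{1-2\varepsilon}{2\ln((1-\varepsilon)/\varepsilon)}\le\frac14,\qquad v(1/2)=\frac12 .$$
In that model we take $\phi(t)=\max\{2,4t\,v(1/(2t))\}$. Thus
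$$2\le\phi(t)\le4t\ \text{ in both models},\qquad \phi(t)=o(t)\ \text{ in the sub-Gaussian model}.\tag{4}$$

Given a reference problem $\nu$ and positive integer *quotas* $t_0,\dots,t_{K-1}$, set $T=\sum_jt_j$. Let $\mathcal E_l$ be the event that arm $l$ is the first whose number of plays reaches its quota. Call $l$ a *winner* if $\mathbb P_\nu(\mathcal E_l)\ge1/K$. These events form a partition, so a winner exists. The reference problem need not be realizable, because we assume nothing about performance on it.

**Lemma 3.1.** *Let $\nu'$ be obtained from $\nu$ by changing one arm $j$ in one of two ways:*

- *from $\mathsf C(-1/x)$ to $\mathsf C(1/x)$, where $x\ge2$ and $t_j=x^2$;*
- *from the constant $-b$ to $\mathsf J(b,t_j)$.*

*Then every winner $l$ satisfies $t_l\le e^6K^2\,\mathbb E_{\nu'}[n_l(T)]$.*

We call either change *flipping* arm $j$.

*Proof.* The event $\mathcal E_l$ depends only on the seed and on the first $t_k$ rewards of each arm $k$. For the coin, the likelihood ratio of these rewards has second moment $(1+4/(x^2-1))^{x^2}\le e^6$ under $\nu'$. Cauchy–Schwarz gives $\mathbb P_\nu(\mathcal E_l)^2\le e^6\,\mathbb P_{\nu'}(\mathcal E_l)$. For the spike, conditioning on its first $t_j$ samples being $-b$ gives $\mathbb P_{\nu'}(\mathcal E_l)\ge\mathbb P_\nu(\mathcal E_l)/2$. Finally, $n_l(T)\ge t_l$ on $\mathcal E_l$. ∎

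Our first application shows that the logarithm in (1) cannot be kept.

**Theorem 3.2.** *Let $K=2$ and $A>0$. Suppose that an algorithm has $\mathcal R_T^S\le A\ln x$ on the problem $(\mathsf C(1/x),-1)$ for all $T$ and all integers $x\ge2$. For every $\eta\in(0,1)$ there are $c>0$ and a two-valued distribution $\xi$ with mean 1, both depending only on $A$ and $\eta$, such that*
$$\sup_T\mathcal R_T^S\big(\mathsf C(-1/x),\xi\big)\ge c\,x^{1-\eta}\qquad\text{for all integers }x\ge2 .$$

On the latter problems, a learner that knows the noise level has regret $O(1/x)$ by (1).

*Proof.* Use the reference problem $(\mathsf C(-1/x),-1)$ with quotas $t_0=x^2$ and $t_1=\lfloor4e^6A\ln x\rfloor+1$. Flipping arm 0 shows that arm 1 is not a winner, so $\mathbb P_\nu(\mathcal E_0)\ge1/2$.

Let $\xi$ be the law of $-1+(2/\varepsilon)\mathrm{Ber}(\varepsilon)$, where $(1-\varepsilon)^{4e^6A}=e^{-\eta}$. After replacing arm 1 by $\xi$, the event $\mathcal E_0$ has probability at least $(1-\varepsilon)^{t_1}/2\ge(1-\varepsilon)x^{-\eta}/2$. On this event arm 0 is played at least $x^2$ times, at cost $1/x$ each. ∎

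A similar argument gives the conditions on the total regret. It is carried out in Appendix A.

**Theorem 3.3.** *If $(r,\alpha,\beta)$ is attainable in regret, then $r\ge2$, $\alpha\ge1$ and $\alpha+r\beta\ge2$. In the sub-Gaussian model the last two inequalities are strict.*

The main lower bound places the arms on a ladder of scales. If arm $l-1$ hides a spike, the resulting noise is comparable to the gap of arm $l$. Arm $l$ is then easy to recognize as bad, so the guarantee forbids playing it often. This restriction propagates up the ladder, until the top arm has been sampled too rarely to justify playing the bottom one.

**Theorem 3.4** (Ladder bound). *Let $\Psi,g,f$ be nondecreasing functions with values in $[1,\infty)$. Suppose that, with the quantifiers of Definition 2.1, an algorithm satisfies*
$$\mathbb E[n_i(T)]\le\Psi(\sigma/\Delta_i)\;g(\Delta_i/\widetilde\Delta_i)\;f(\Delta_i/\Delta_*)$$
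*for every insufficient arm. Put $L=2e^6K^2\Psi(2)g(2)$. For an integer $x\ge2$, define $y_0=x$ and $y_l=\phi(\lceil Lf(2y_{l-1})\rceil)$. Then*
$$x^2\le e^6K^2f(2)\;\Psi(y_{K-1})\;g(2y_0y_1\cdots y_{K-2}).\tag{5}$$

*Proof.* Let $b_0=1/x$ and $b_l=y_{l-1}b_{l-1}$, so that $b_1=1$ and the sequence increases. In the reference problem, arm 0 is $\mathsf C(-b_0)$ and has quota $t_0=x^2$. Each arm $l\ge1$ is the constant $-b_l$ and has quota $t_l=\lceil Lf(2y_{l-1})\rceil$.

Let $\nu^{j}$ be the result of flipping arm $j$. It is realizable, with $\Delta_*=b_j$ and noise level at most $\sigma=\max\{2,y_jb_j\}$.

Fix $l\ge1$. In $\nu^{l-1}$ we have
$$\widetilde\Delta_l=b_l,\qquad b_l\le\Delta_l\le2b_l,\qquad\sigma\le2b_l,\qquad\Delta_l/\Delta_*\le2y_{l-1}.$$
The assumed guarantee gives
$$e^6K^2\,\mathbb E_{\nu^{l-1}}[n_l(T)]\le e^6K^2\Psi(2)g(2)f(2y_{l-1})\le t_l/2 .$$
By Lemma 3.1, arm $l$ is not a winner. Hence arm 0 is a winner.

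Write $k=K-1$. In $\nu^{k}$ we have $\widetilde\Delta_0=b_0$, $b_k\le\Delta_0\le2b_k$, $\Delta_*=b_k$ and $\sigma=y_kb_k$. Therefore
$$\mathbb E_{\nu^k}[n_0(T)]\le\Psi(y_k)\,g(2b_k/b_0)\,f(2).$$
Since $b_k/b_0=y_0\cdots y_{k-1}$, Lemma 3.1 yields (5). ∎

**Corollary 3.5.**

1. *If $(r,\alpha,\beta)$ is attainable arm by arm, then $Q_K\ge2$. In the sub-Gaussian model, $Q_K>2$.*
2. *Suppose that the hypothesis of Theorem 3.4 holds with $g(y)=y^\alpha$, $0\le\alpha<2$, and $f(y)=(1+\ln y)^d$, $d>0$. Then $\Psi(y)\ge\exp^{(K-1)}(c\,y^{1/d})$ for some $c>0$ and all large $y$, where $\exp^{(k)}$ is the $k$-fold iterated exponential.*

*Proof.* In part 1, induction with (4) gives $y_l=O(x^{\beta^l})$, so (5) reads $x^2=O(x^{Q_K})$. In the sub-Gaussian model, $y_{K-1}=o(x^{\beta^{K-1}})$. Since $r\ge2$ by Theorem 3.3, we obtain $x^2=o(x^{Q_K})$.

In part 2, induction gives $y_l\le C(\ln^{(l)}x)^d$ for $1\le l<K$ and large $x$. By (5),
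$$\Psi\big(C(\ln^{(K-1)}x)^d\big)\ge x^{2-\alpha-o(1)}.$$
Take $x=\lfloor\exp^{(K-1)}((y/C)^{1/d})\rfloor$. ∎

**Remark 3.6.** Theorems 3.3 and 3.4 remain true if all rewards are known to lie in $[-1,1]$. Each comparison involves finitely many problems with bounded rewards, and multiplying them by a common small factor preserves all the ratios above. The results thus also limit how far (1) can adapt to small noise within the 1-sub-Gaussian model of Rouyer et al. They do not exclude bounds with an extra term involving the known range.

## 4. A Scale-Free Algorithm for Satisficing Bandits

For an arm with observed rewards $X_1,\dots,X_n$, define
$$D=-\sum_{k\le n}X_k,\qquad B=D/n,\qquad V=\sum_{k\le n}X_k^2 .$$
The arm is *in deficit* if $D>0$. In that case, for parameters $q\in[1,2)$ and $M\ge1/2$, let
$$Z=\max\{1,D^2/V\},\qquad h=\min\{n^{1/q},\sqrt n\,Z^M\},\qquad\lambda=h^2B^\alpha .$$
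Cauchy–Schwarz gives $Z\le n$, and hence
$$h^2\ge nZ^{2/q-1}\ge n\ge1.\tag{6}$$

The statistic $h$ measures how large $\sigma/B$ would have to be for the arm to be sufficient after all. If $Z\approx1$, ordinary fluctuations explain the deficit, and a ratio of $\sqrt n$ is enough. If $Z\approx n$, the explanation must be an unseen spike, which requires a ratio of about $n$.

---

**Algorithm 1** `normalized-deficit`

**Input:** parameters $q,M,r,\alpha$ and one of the two rules below. Rule A also takes $w>0$ and sets $\delta=2-\alpha-2w$.

Play each arm once. In every later round, play an arm that is not in deficit if there is one. Otherwise apply the chosen rule, breaking ties by arm number.

**Rule R.** With $\bar B=\max_jB_j$, play an arm minimizing
$$J_i=\max\{\lambda_i,\ (h_iB_i)^r\,\bar B^{\alpha-r}\}.$$

**Rule A.** Play an arm that is not blocked, where $j$ *blocks* $i$ if

- (a) $\lambda_i>\lambda_jh_j^{r-2}$, or
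- (b) $B_i>B_j$, $\ h_i>h_j^w$ and $\lambda_i>\lambda_jh_j^{-\delta}$.

---

From now on we take $q=1$ in the bounded model and $q>1$ in the sub-Gaussian model. We also assume $q\le\alpha<2\le r$.

**Theorem 4.1.** *Let $r>2$ and $M=r/(r-2)$. Rule R attains $(r,\alpha,\beta)$ in regret, where $\beta=q-1+q(2-\alpha)/r$. The constant depends only on $K,q,r,\alpha$.*

**Theorem 4.2.** *Let $M=1/2$, $\delta\ge0$ and*
$$r\ge2+\delta\sum_{l=1}^{K-1}w^{-l}.\tag{7}$$
*Then an unblocked arm always exists, and Rule A attains $(r,\alpha,qw)$ arm by arm. The constant depends only on $q,r,\alpha,w$.*

For $r=2$ and $\delta=0$, Rule A simply minimizes $\lambda_i$. With $q=\alpha=1$ this index is $\max\{D,D^3/V\}$, and it attains the first bound in (2) with an absolute constant. The choice $q=1$, $\alpha=4/3$ gives the second bound.

*Proof sketch.* Appendix B bounds the statistics of the best arm over its entire reward sequence, with no logarithmic loss. Arms with $\widetilde\Delta_i<\Delta_*$ are then handled by Wald's identity. For the other insufficient arms, $Z_i$ grows linearly in the number of plays, and this forces the rules to abandon them. Condition (7) prevents cycles of blocking, which are the counterpart of the ladder in Theorem 3.4. Complete proofs are in Appendices C and D.

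*Proof of Theorem 2.2.* Necessity follows from Theorem 3.3 and Corollary 3.5. For sufficiency, take $q=1$ in the bounded model and $q>1$ sufficiently close to 1 in the sub-Gaussian model.

First suppose $\alpha+2\beta>2$. If $\alpha\ge2$, lower it to a value in $(1,2)$ for which this inequality still holds. Apply Theorem 4.2 with noise exponent 2 and $w=1-\alpha/2<\beta$. Then $\delta=0$ and $qw\le\beta$, so the triple is attainable in both senses.

Now suppose $\alpha+2\beta\le2$. For the arm-by-arm claim, take $w=\beta/q$, so that $\delta\ge0$. By (3), condition (7) holds at $q=1$. In the sub-Gaussian model it holds there strictly, and so also for $q$ near 1. For the regret claim, the case $r=2$ follows from the arm-by-arm claim and (3). The case $r>2$ follows from Theorem 4.1. ∎

## 5. Conclusion

The logarithmic dependence on the excess gap obtained by Rouyer et al. relies on knowing the noise level. Without that knowledge, Theorem 2.2 lists all attainable power-law budgets $F_i$ with $\beta>0$. It also shows that controlling every arm can be strictly harder than controlling the total regret as soon as $K\ge3$. We have not classified the boundary case $\beta=0$, and we give no guarantee for Algorithm 1 on non-realizable problems.

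## A. Proof of the Lower Bound in Theorem 3.3

Constants in this appendix may depend on $K$, the exponents and the constant of the assumed guarantee. Throughout, $x\ge2$ is an integer.

**The condition on $r$.** Let every arm be $\mathsf C(-1/x)$, with quota $x^2$. Choose a winner and flip a different arm. By Lemma 3.1, the regret on the resulting problem is at least $x/(e^6K^2)$. That problem has $\widetilde\Delta_i=\Delta_*=1/x$ and noise level at most 2, so the guarantee is $O(x^{r-1})$. Hence $r\ge2$.

**The condition on $\alpha$.** Let arm 0 be the constant $1$ and all other arms the constant $-1$. The regret is at most some constant $C_0$ for every horizon. Put $t=\lceil2C_0\rceil$ and fix a horizon $m>t$. By Markov's inequality, with probability at least $1/2$ the arms other than 0 receive at most $t$ plays in total.

Let $y=\phi(m)$. Replace arm 0 by $\mathsf J(-1,m)$, and replace arm 1 by the uniform distribution on $\{-1,2y-1\}$. With probability at least $2^{-t-1}$, the first $m$ rewards of arm 0 and the first $t$ rewards of arm 1 are unchanged. This event is independent of the seed. Arm 0 now has mean $-1$, so the regret is at least $2^{-t-2}(m-t)$.

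The new problem has noise level at most $y$ and $\Delta_*=y-1\ge y/2$. All its insufficient arms have $\widetilde\Delta_i=1$ and $\Delta_i=y$. The guarantee therefore gives $m=O(\phi(m)^\alpha)$. By (4), $\alpha\ge1$, and the inequality is strict in the sub-Gaussian model.

**The trade-off.** Let arm 0 be $\mathsf C(-1/x)$, with quota $x^2$. Let every other arm be the constant $-1$, with quota $t=\lceil Lx^\beta\rceil$. After flipping arm 0, the guaranteed regret is $O(x^\beta)$. For a large enough constant $L$, Lemma 3.1 shows that no arm $l\ge1$ is a winner. So arm 0 is a winner.

Flip arm 1 instead. By Lemma 3.1 the regret is at least $x/(e^6K^2)$, whereas the guarantee is $O(\phi(t)^r(x^{\alpha-1}+1))$. Since $\alpha\ge1$, we get $x^2=O(\phi(t)^rx^\alpha)$. By (4), $\alpha+r\beta\ge2$, and the inequality is strict in the sub-Gaussian model. ∎

## B. Analysis of the `normalized-deficit` Algorithm

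From here on, $C$ denotes a constant that depends only on the parameters of the algorithm and on any exponents named in the statement. Its value may change between occurrences. Only in Appendix C may it also depend on $K$.

Write $a=\Delta_*$. For a fixed insufficient arm $i$, write
$$b=\widetilde\Delta_i,\qquad\Delta=a+b,\qquad\rho=1+\sigma/\Delta,\qquad\kappa=\Delta/a .$$
Then $F_i=\rho^r(\Delta/b)^\alpha\kappa^\beta$ and $1+\sigma/a\le\rho\kappa$.

### B.1. The Best Arm

Let $D_n,B_n,V_n,Z_n,h_n$ be the statistics of the best arm after $n$ samples. Define
$$\Xi_{u,v}=\sup_{n:D_n>0}h_n^u\,(1+B_n/a)^v,$$
where an empty supremum is 0. This variable depends only on the reward sequence of the best arm.

**Lemma B.1.** *For $0\le v<u$, we have $\mathbb E\,\Xi_{u,v}\le C(1+\sigma/a)^u$.*

*Proof.* Both sides are invariant under scaling the rewards, so assume $\sigma+a=1$. Put $W_n=D_n+na$, which is a centered random walk. For $m,t\in\{1,2,4,\dots\}$, consider the random set
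$$\mathcal I_{m,t}=\{n\in[m,2m):\ D_n>0,\ t\le1+B_n/a<2t\}.$$
With $y=mat$, every $n\in\mathcal I_{m,t}$ satisfies $W_n\ge y$ and $D_n<4y$. The sub-Gaussian maximal inequality gives
$$\mathbb P(\mathcal I_{m,t}\ne\emptyset)\le e^{-y^2/(4m)}=e^{-ma^2t^2/4}.\tag{8}$$

Next we bound $Z^*=\max_{n\in\mathcal I_{m,t}}Z_n$, which we set to 0 if the set is empty. We use a standard self-normalization argument (Cesa-Bianchi et al., 2007; de la Peña et al., 2009). Since $\ln(1-s)\ge-s-s^2$ for $s\le1/2$, every real $s$ satisfies
$$e^{-s-s^2}\le1-s+s\,\mathbb I[s>1/2].$$
For $\theta>0$, let $\psi(\theta)=\mathbb E\big[\theta X\,\mathbb I[\theta X>1/2]\big]$, where $X$ is a reward of the best arm. Taking $s=\theta X$ shows that
$$\exp\big(\theta W_n-\theta^2V_n-n\psi(\theta)\big)$$
is a nonnegative supermartingale starting at 1.

Let $\theta_m=\frac12m^{1/q-1}$. We claim that $2m\psi(\theta)\le C$ for $\theta\le\theta_m$. In the bounded model $|X|\le1$ and $\theta_m=1/2$, so $\psi(\theta)=0$. In the sub-Gaussian model, with $p=q/(q-1)$,
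$$2m\psi(\theta)\le2^pm\,\theta_m^p\,\mathbb E|X|^p=\mathbb E|X|^p\le C .$$

Fix $z\ge1$ and take $\theta=\min\{\theta_m,z/(32y)\}$. If $n\in\mathcal I_{m,t}$ and $Z_n>z$, then $V_n<16y^2/z$, and so $\theta W_n-\theta^2V_n\ge\theta y/2$. Ville's inequality yields
$$\mathbb P(Z^*>z)\le C\big(e^{-z/64}+e^{-m^{1/q}at/4}\big).$$
Combine this with (8), using $\min\{s_0,s_1+s_2\}\le\sqrt{s_0s_1}+s_2$. We obtain
$$\mathbb P(Z^*>z)\le C\big(e^{-ma^2t^2/8}e^{-z/128}+e^{-m^{1/q}at/4}\big).\tag{9}$$
By (8), this bound also holds for $0<z<1$.

On $\mathcal I_{m,t}$ we have $h_n\le\sqrt{2m}\,\min\{Z^*,z_m\}^M$, where $z_m^M=(2m)^{1/q-1/2}$. Integrating (9) against $Mu\,z^{Mu-1}dz$ over $(0,z_m)$ gives
$$\mathbb E\max_{n\in\mathcal I_{m,t}}h_n^u(1+B_n/a)^v\le C\,t^v\Big(m^{u/2}e^{-ma^2t^2/8}+m^{u/q}e^{-m^{1/q}at/4}\Big).$$
For fixed $c,d>0$, the sum of $(m^cs)^de^{-m^cs}$ over dyadic $m$ is bounded uniformly in $s>0$. Summing the last display over $m$ therefore gives at most $Ct^v(at)^{-u}$. Since $v<u$, the sum over dyadic $t$ is at most $Ca^{-u}$. ∎

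### B.2. Arms Close to the Threshold

If arm $i$ is chosen while in deficit, then all arms are in deficit. In that round both rules ensure
$$h_i^2B_i^\alpha\le h_*^rB_*^\alpha.\tag{10}$$
For Rule A this is the negation of (a). For Rule R it follows from $\lambda_i\le J_i\le J_*$, together with $h_*\ge1$ and $B_*\le\bar B$.

**Lemma B.2.** *If $b<a$, then either rule gives $\mathbb E[n_i(T)]\le C\rho^r(\Delta/b)^\alpha$.*

*Proof.* Put $\Lambda=a^\alpha\Xi_{r,\alpha}$. It is independent of the rewards of arm $i$. Since $\kappa\le2$, Lemma B.1 gives $\mathbb E\Lambda\le C\Delta^\alpha\rho^r$.

In this proof, let $D_n$ denote the deficit of arm $i$ and $Y_n$ its centered rewards. By (6) and (10), the arm can be chosen after $n\ge1$ samples only if $D_n\le\Lambda^{1/\alpha}n^{1-1/\alpha}$. Let $\tau$ be the minimum of $T$ and the first $n$ that violates this inequality. Then $n_i(T)\le\tau$. Moreover, $\tau$ is a stopping time for the rewards of arm $i$ when $\Lambda$ is revealed at time 0.

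Put $N=\mathbb E\tau$. Since $D_\tau=D_{\tau-1}+b-Y_\tau$, Wald's identity and Hölder's inequality give
$$bN=\mathbb ED_\tau\le(\mathbb E\Lambda)^{1/\alpha}N^{1-1/\alpha}+b+\mathbb E|Y_\tau| .$$
We also have $\mathbb E|Y_\tau|\le C\sigma N^{1-1/q}$. This is immediate in the bounded model. In the sub-Gaussian model it follows from $\mathbb E|Y_\tau|^p\le\mathbb E\sum_{n\le\tau}|Y_n|^p\le C\sigma^pN$, with $p=q/(q-1)$.

One of the three terms on the right is at least $bN/3$. Hence
$$N\le C\big(\mathbb E\Lambda/b^\alpha+1+(\sigma/b)^q\big).$$
The claim follows because $\sigma/b\le\rho\Delta/b$ and $q\le\alpha\le r$. ∎

### B.3. Arms Far from the Threshold

Suppose now that $b\ge a$, so that $b\ge\Delta/2$. Call a sample size $n$ *typical* if, after $n$ samples, arm $i$ has $B_i\ge b/2$ and $V_i\le8n(\sigma^2+b^2)$. At a typical size the arm is in deficit, and
$$B_i\ge\frac\Delta4,\qquad Z_i\ge\frac{n}{32(1+\sigma^2/b^2)}\ge\frac{n}{128\rho^2}.\tag{11}$$
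Let $N_i$ be the largest typical sample size at which arm $i$ is chosen within $T$ rounds, or 0 if there is none.

**Lemma B.3.** *If $b\ge a$, then $\mathbb E[n_i(T)]\le\mathbb EN_i+C\rho^2$.*

*Proof.* The arm is chosen at most once at each sample size, so it suffices to bound the expected number of atypical sizes. The first condition fails with probability at most $e^{-nb^2/(8\sigma^2)}$. These probabilities sum to at most $8\sigma^2/b^2\le32\rho^2$.

For the second condition, note that $V_i\le2nb^2+2\sum_{k\le n}Y_k^2$, where the $Y_k$ are the centered rewards. The standard sub-Gaussian bound $\mathbb Ee^{Y_k^2/(4\sigma^2)}\le\sqrt2$ gives
$$\mathbb P\Big(\sum_{k\le n}Y_k^2>4n\sigma^2\Big)\le(\sqrt2/e)^n,$$
which is summable. ∎

## C. Upper Bound on the Total Regret

*Proof of Theorem 4.1.* Lemma B.2 covers the arms with $b<a$. Fix an arm $i$ with $b\ge a$. Let $\ell$ be an arm with the smallest mean, and put $G=\sigma+\Delta_\ell$.

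Let $B_{\sup}$ be the supremum of $\max\{B,0\}$ over all arms and all sample sizes. For $s\ge1$, a union bound gives
$$\mathbb P(B_{\sup}>\Delta_\ell+\sigma s)\le K\sum_{n\ge1}e^{-ns^2/2}.$$
Hence $\mathbb EB_{\sup}^u\le CG^u$ for every fixed $u>0$.

Suppose that arm $i$ is chosen at a typical size $n\ge(128\rho^2)^{r/2}$. By (11), $Z_i\ge n^{1-2/r}$, so $Z_i^M\ge n$ and $h_i=n^{1/q}$. From $J_i\le J_*$ and $B_*\le\bar B\le B_{\sup}$ we obtain
$$(h_iB_i)^r\le\bar B^{r-\alpha}h_*^2B_*^\alpha+h_*^rB_*^r\le U,$$
where
$$U=B_{\sup}^{r-\alpha}\,a^\alpha\,\Xi_{2,\alpha}+B_{\sup}^{2-\alpha}\,a^{r-2+\alpha}\,\Xi_{r,\,r-2+\alpha}.$$
Since $\Xi_{u,v}^2=\Xi_{2u,2v}$ and $1+\sigma/a\le G/a$, Cauchy–Schwarz and Lemma B.1 give
$$\mathbb EU\le C\,G^r(G/a)^{2-\alpha}.$$

Using $B_i\ge b/2$ and $b\ge a$, we have $bn=bh_i^q\le2^qa^{1-q}U^{q/r}$. Jensen's inequality and Lemma B.3 now yield
$$b\,\mathbb E[n_i(T)]\le Cb\rho^r+C\,G\,(G/a)^{\beta},\qquad\beta=q-1+q(2-\alpha)/r .$$
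The first term is at most $C\widetilde\Delta_iF_i$.

For the second term, $q\le\alpha$ and $r\ge2$ imply $1+\beta\le\alpha(4-\alpha)/2\le2\le r$. Also $\widetilde\Delta_\ell\ge b\ge a$, so $\Delta_\ell\le2\widetilde\Delta_\ell$. Therefore
$$G\,(G/a)^\beta=\Delta_\ell\,(1+\sigma/\Delta_\ell)^{1+\beta}(\Delta_\ell/a)^\beta\le2\widetilde\Delta_\ell F_\ell .$$
Summing over the insufficient arms completes the proof. ∎

## D. Upper Bound Arm by Arm

**Lemma D.1.** *Suppose that $\delta\ge0$, that (7) holds and that all arms are in deficit. Then some arm is not blocked.*

*Proof.* Draw an edge $j\to i$ when $j$ blocks $i$, and label it (a) or (b) according to a condition that holds. If every arm were blocked, there would be a simple directed cycle. Edges of type (b) strictly increase $B$, so the cycle contains an edge of type (a).

Cut the cycle into paths $j_0\to\dots\to j_k\to j_{k+1}$, each consisting of $k$ edges of type (b) followed by one edge of type (a). Here $0\le k\le K-1$. On such a path, $0\le\ln h_{j_l}\le w^{-(k-l)}\ln h_{j_k}$ for $l\le k$. Hence
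$$\ln\frac{\lambda_{j_{k+1}}}{\lambda_{j_0}}>(r-2)\ln h_{j_k}-\delta\sum_{l<k}\ln h_{j_l}\ge\Big(r-2-\delta\sum_{l=1}^kw^{-l}\Big)\ln h_{j_k}\ge0 .$$
Thus $\lambda$ strictly increases from the start to the end of every path. This is impossible around a cycle. ∎

*Proof of Theorem 4.2.* Put $\beta=qw$. By Lemmas D.1, B.2 and B.3, it remains to prove $\mathbb EN_i\le C\rho^r\kappa^\beta$ when $b\ge a$.

Suppose that arm $i$ is chosen at a typical size $n$. By (11), $B_*/B_i\le(4/\kappa)(B_*/a)$. The best arm does not block $i$, so one of the three inequalities in (b) fails.

**Case 1: $B_i\le B_*$.** Since $\alpha+\beta\le\alpha+2w\le2\le r$, inequalities (6) and (10) give
$$n\le h_*^r(B_*/B_i)^\alpha\le h_*^r(B_*/B_i)^{r-\beta}\le U_1:=(4/\kappa)^{r-\beta}\,\Xi_{r,\,r-\beta}.$$
By Lemma B.1, $\mathbb EU_1\le C\rho^r\kappa^\beta$.

**Case 2: $h_i\le h_*^w$ or $\lambda_i\le\lambda_*h_*^{-\delta}$.** Since $2-\delta=\alpha+2w$, either alternative implies
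$$h_i^2\le U_2:=\Xi_{2w,\,0}+(4/\kappa)^\alpha\,\Xi_{\alpha+2w,\,\alpha}.$$
Lemma B.1 and $\alpha+2w\le2$ give $\mathbb EU_2\le C\rho^2\kappa^{2w}$. On the other hand, (6) and (11) give
$$h_i^2\ge128\rho^2\Big(\frac{n}{128\rho^2}\Big)^{2/q}.$$
Hence $n\le128\rho^2(U_2/\rho^2)^{q/2}$.

Neither $U_1$ nor $U_2$ depends on the round, so $N_i\le U_1+128\rho^2(U_2/\rho^2)^{q/2}$. Since $q<2$, Jensen's inequality gives
$$\mathbb EN_i\le C\rho^r\kappa^\beta+C\rho^2\kappa^{qw}\le C\rho^r\kappa^\beta .\qquad∎$$
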